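# Exact Complexity of the Projected Gradient Type Method of Centers

Claude

*Autonomous unpublished manuscript*

**Abstract** The search direction in the method of centers of Shi, Zhou and Hu jumps when a multiplier estimate changes sign. In this paper the cost of the jump is determined, for Armijo steps, Lipschitz gradients, and uniform boundedness and nondegeneracy along the iterates. The worst-case number of iterations needed to reach an $\epsilon$-Kuhn-Tucker point has exact order $\epsilon^{-4}$, and $\epsilon^{-3}$ if the constraints are convex. For convex programs whose iterates stay at bounded distance from the solution set, reaching $\epsilon$-optimality has exact order $\epsilon^{-2}$, and $\epsilon^{-1}$ under quadratic growth. For a strongly convex objective, linear constraints and all but countably many initial tolerances, the error is $O(\exp(-c\sqrt k))$. One quadratic program attains this order from an open set of starting points. The lower bounds hold for every choice of the parameters.

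**Key words** constrained optimization, projected gradient type method of centers, worst-case complexity, rate of convergence.

**Classification** AMS(2020) 90C30, 90C60, 49M37

## 1. Introduction

Methods of centers decrease a distance function built at the current point, and need no penalty factor. Their directions usually come from subproblems, and linear rates are known under convexity assumptions [2, 3]. Shi, Zhou and Hu [1] replaced the subproblem by an explicit projection formula and proved that, under nondegeneracy, all cluster points are Kuhn-Tucker (K-T) points. Their problem is

$$\text{(NP)}\quad \min f(x),\quad x\in R=\{x\in \mathbb R^n\mid g_j(x)\le0,\ j\in L;\ a_i^Tx=b_i,\ i\in M\}.$$

The finite set $L$ is partitioned into $L_1$ and $L_2$. The iterates stay in the set $R_1$ defined by the equalities and the constraints in $L_1$. The other constraints enter the distance function

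$$F(x,y)=\max\{f(x)-f(y)-r\varphi(y);\ g_j(x)-\varphi(y),\ j\in L_2\},\tag{1.1}$$

where $r>0$ and $\varphi(y)=\max\{0;\ g_j(y),\ j\in L_2\}$.

In the formula of [1], a nearly active constraint with a negative multiplier estimate is released in proportion to that estimate. A satisfied one with a nonnegative estimate, however small, is pulled by its whole slack. So the direction can stay long while the K-T residual tends to zero. We ask how many iterations this jump costs. Under the bounds (H1) of Section 3, the answer for Armijo steps is as follows.

| Problem class | Goal | Exact worst-case order | Bound without the jump |
|---|---|---|---|
| general | $\epsilon$-K-T point | $\epsilon^{-4}$ | $\epsilon^{-2}$ |
| convex constraints | $\epsilon$-K-T point | $\epsilon^{-3}$ | $\epsilon^{-2}$ |
| convex program, growth condition (3.5) with exponent $\gamma\in[0,\frac12]$ | $\epsilon$-optimal point | $\epsilon^{2\gamma-2}$ | $\epsilon^{2\gamma-1}$, or $\log\frac1\epsilon$ if $\gamma=\frac12$ |
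| fixed strongly convex problem, linear constraints, generic tolerance | distance $\epsilon$ | $\log^2\frac1\epsilon$ | $\log\frac1\epsilon$ |

The order $\epsilon^{-2}$ is sharp for steepest descent [4], and is also achieved by recent infeasible-start methods [5, 6]. The general theory of line search methods [7] requires gradient-related directions and does not apply here. Treating the direction as merely bounded, as is done for the Frank-Wolfe method [8], gives the upper bound in the first row. The improvements in the second to fourth rows, for $\gamma<\frac12$ in the third, rest on a different fact: the pull acts in one direction only, so slack that it uses up must be restored by ordinary gradient motion.

Two earlier phenomena are related. Wu and Xie [9] obtain an upper bound worse than $\epsilon^{-2}$ for two-metric projection, also because of short steps. The Frank-Wolfe method can lose its linear rate by zigzagging toward a boundary solution [10], but keeps it at an interior solution [11]. Here the linear rate is lost at an interior solution. We know of no earlier rate, upper or lower, for the method of [1].

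## 2. Definitions and Notations

For $x\in R_1$ define the nonnegative slacks $s_j=-g_j(x)$ for $j\in L_1$ and $s_j=\varphi(x)-g_j(x)$ for $j\in L_2$. Put $J(x,\delta)=\{j\in L\mid s_j(x)\le\delta\}$. For $J\subseteq L$, let $N=N_J(x)$ have the columns $\nabla g_j(x)$, $j\in J$, and $a_i$, $i\in M$. An empty determinant equals 1. The nondegeneracy assumption of [1] is

**(H)** $N_{J(x,0)}(x)$ has full column rank for every $x\in R_1$.

**Lemma 2.1** ([1, Lemma 2.2]) *Under (H), for each bounded $S\subseteq R_1$ there is $\epsilon_S>0$ such that $\det N^TN\ge\epsilon_S$ whenever $x\in S$, $J=J(x,\delta)$ and $0<\delta\le\epsilon_S$.*

When $N$ has full column rank, put

$$B=N(N^TN)^{-1},\qquad u=-B^T\nabla f,\qquad p=\nabla f+Nu.$$

Thus $p$ is the projected gradient, $N^Tp=0$ and $N^TB$ is the identity. For $j\in J$ let

$$v_j=\begin{cases}u_j,&u_j<0,\\-g_j,&u_j\ge0,\ g_j\le0,\\ \varphi-g_j,&u_j\ge0,\ g_j>0,\end{cases}\tag{2.1}$$

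and let $v_i=0$ for $i\in M$. We call the componentwise positive part $w=\max\{v,0\}$ the *pull*. Then

$$\max\{0,-g_j\}\le w_j\le s_j\le\varphi-g_j\quad\text{if }j\in J,\ u_j\ge0.\tag{2.2}$$

Let $\mathbf 1$ have entries 1 on $J$ and 0 on $M$. The optimality measure, direction and pseudo directional derivative of [1] are

$$\alpha=\|p\|^2+u^Tv+r\varphi=\|p\|^2+\|v-w\|^2+u^Tw+r\varphi,\tag{2.3}$$

$$d=-p+B(v-\rho\mathbf 1),\qquad \rho=\alpha/(1+|u^T\mathbf 1|),\tag{2.4}$$

$$\theta=\max\{\nabla f^Td-r\varphi;\ \nabla g_j^Td-s_j,\ j\in J\cap L_2\}.$$

**Definition 2.1** *A point $x\in R_1$ is an $\epsilon$-K-T point if $\varphi(x)\le\epsilon$ and there are multipliers $\lambda_j\ge0$ $(j\in L)$ and $\lambda_i$ $(i\in M)$ with*

$$\Big\|\nabla f+\sum_L\lambda_j\nabla g_j+\sum_M\lambda_ia_i\Big\|\le\epsilon,\qquad\sum_L\lambda_j|g_j|\le\epsilon .$$

**Lemma 2.2** (1) *We have $a_i^Td=0$ for $i\in M$, $\nabla g_j^Td=v_j-\rho\le s_j-\rho$ for $j\in J$, and*

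$$-2\alpha\le\nabla f^Td-r\varphi=-\alpha+\rho u^T\mathbf 1\le\theta\le-\rho .$$

(2) *The vector $\lambda=u-(v-w)$ is nonnegative on $J$, and*

$$\nabla f+N\lambda=p-N(v-w),\qquad \sum_J\lambda_j|g_j|\le\alpha+\varphi\sum_J\lambda_j .$$

(3) *If all $g_j$ are convex and $\bar x\in R$, then $\nabla f(x)^T(x-\bar x)\le\|p-N(v-w)\|\,\|x-\bar x\|+\alpha$.*

**Proof** Part (1) follows from (2.2)-(2.4) and $\rho|u^T\mathbf 1|=\alpha-\rho$. For (2), note that $\lambda_j=\max\{u_j,0\}$ on $J$, and $|g_j|\le w_j+\varphi$ when $u_j\ge0$. For (3), use (2) and

$$\lambda^TN^T(\bar x-x)\le-\sum_J\lambda_jg_j(x)\le u^Tw\le\alpha .$$

The proof is complete.

## 3. Algorithm and Its Complexity

The following is the algorithm of [1] with its Armijo rule (Rule 3 there).

**Algorithm**

**Step 0** Choose $x^0\in R_1$, $\beta,\beta_1,\beta_2\in(0,1)$ and $\tau_0>0$. Write $\tau_i=\tau_0\beta_1^i$. Set $\delta:=\tau_0$ and $k:=0$.

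**Step 1** While $\det N^TN<\delta$ for $J=J(x^k,\delta)$, replace $\delta$ by $\beta_1\delta$. Denote the final values by $\delta_k$ and $J_k$.

**Step 2** Compute $\alpha_k$. Stop if it is zero; otherwise compute $d^k$ and $\theta_k$.

**Step 3** Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that $x^k+td^k\in R_1$ and $F(x^k+td^k,x^k)\le\beta_2t\theta_k$.

**Step 4** Set $x^{k+1}:=x^k+t_kd^k$. Either keep $\delta$ or reset it to $\tau_0$. Increase $k$ by one and return to Step 1.

We assume throughout:

**(H1)** There are $K\ge1$ and $\underline\delta>0$ with the following properties. The gradients $\nabla f,\nabla g_j$ are $K$-Lipschitz on a convex set containing all $x^k$ and $x^k+d^k$. The numbers $|L|+|M|$, $\|a_i\|$, $|f(x^k)|$, $\varphi(x^k)$, $\|\nabla f(x^k)\|$, $\|\nabla g_j(x^k)\|$ are at most $K$. All $\delta_k$ are at least $\underline\delta$.

By Lemma 2.1, (H1) holds if (H) holds, the gradients are locally Lipschitz and the iterates are bounded. Some results also need:

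**(H2)** Either all $g_j$ are convex, or $\delta_k=\tau_0$ and $2K^2\tau_0\|B_k\|^2\le1$ for all $k$.

By Lemma 2.1, the second alternative holds for small $\tau_0$ if (H) holds, the gradients are locally Lipschitz and the iterates lie in a bounded set independent of $\tau_0$.

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $K$, $\underline\delta$ and the parameters of the algorithm. Write $\varphi_k=\varphi(x^k)$, and let $k_0\le\infty$ be the first index with $\varphi_k=0$. We omit the index $k$ when only one step is involved.

**Lemma 3.1** (1) *The quantities $\|B\|,\|u\|,\alpha,\|d\|$ are at most $C$, and $c\alpha\le\rho\le\alpha$. Moreover $\|d-Bw\|\le C\sqrt\alpha$, and $x^k$ is a $C\sqrt{\alpha_k}$-K-T point.*

(2) *$t_k\ge c\min\{1,\alpha_k/\|d^k\|^2\}$, and hence $t_k\ge c\alpha_k$. If all $g_j$ are affine, also $t_k\ge c\sqrt{\varphi_k}$.*

(3) *$\varphi_{k+1}\le\max\{0,\varphi_k-ct_k\alpha_k\}$ and $f(x^{k+1})\le f(x^k)+r\varphi_k-ct_k\alpha_k$. Consequently*

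$$\sum_kt_k\alpha_k\le C,\qquad\sum_k\alpha_k^2\le C,\qquad\sum_{k<k_0}t_k\sqrt{\alpha_k}\le C.\tag{3.1}$$

**Proof** (1) The matrix $N^TN$ has bounded order, bounded eigenvalues and determinant at least $\underline\delta$. This bounds $B$ and $u$, while $0\le w_j\le\tau_0$. The rest follows from (2.3), (2.4) and Lemma 2.2 (2).

(2) For $0<t\le1$, Lemma 2.2 (1) gives

$$\begin{aligned}f(x+td)-f(x)-r\varphi&\le t\theta-(1-t)r\varphi+\tfrac K2t^2\|d\|^2,\\ g_j(x+td)-\varphi&\le t\theta+\tfrac K2t^2\|d\|^2&&(j\in J\cap L_2),\\ g_j(x+td)&\le-t\rho+\tfrac K2t^2\|d\|^2&&(j\in J\cap L_1).\end{aligned}$$

The corresponding tests in Step 3 are passed if $Kt\|d\|^2\le2(1-\beta_2)\rho$. Constraints outside $J$ have slack above $\underline\delta$, so they pass for $t\le c$. This gives the first bound. For affine constraints the quadratic terms in the last two lines are absent, and the test on $f$ is passed if $t\le\frac12$ and $Kt^2\|d\|^2\le r\varphi$. This gives the last bound.

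(3) The two inequalities follow from $F(x^{k+1},x^k)\le-\beta_2t_k\rho_k$. Sum the first over $k<k_0-1$ and the second over $k\ge k_0$ to bound $\sum t_k\alpha_k$. Then (2) bounds $\sum\alpha_k^2$. For $k<k_0-1$, since $\alpha_k\ge r\varphi_k$,

$$t_k\sqrt{\alpha_k}\le C(\varphi_k-\varphi_{k+1})/\sqrt{\varphi_k}\le2C\big(\sqrt{\varphi_k}-\sqrt{\varphi_{k+1}}\big).$$

This telescopes, as in the usual Łojasiewicz argument [12]. The proof is complete.

The next lemma is the main estimate. Pulling one constraint may increase the slack of another that lies outside the working set. We control this by weighting the tolerance levels geometrically.

**Lemma 3.2** *Under (H2), for every finite set $\mathcal K$ of consecutive steps,*

$$\sum_{k\in\mathcal K}\big(\alpha_k+\|x^{k+1}-x^k\|\big)\le C\Big(1+\sum_{k\in\mathcal K}t_k\sqrt{\alpha_k}\Big).\tag{3.2}$$

**Proof** We construct a function $\Psi$ with $0\le\Psi\le C$ on $R_1$ and

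$$\Psi(x^{k+1})-\Psi(x^k)\ge t_k\big(\tfrac12\|w^k\|-C\sqrt{\alpha_k}\big).\tag{3.3}$$

**Case 1** All $g_j$ are convex. Let $I$ be the last index with $\tau_I\ge\underline\delta$. Choose a constant $C_1\ge1$ with $K^2\|B_k\|\le C_1$ for all $k$, and put

$$W=4C_1,\qquad \Psi(x)=\sum_{j\in L}\sum_{i=0}^IW^i\max\{0,\tau_i-s_j(x)\}.$$

Since $g_j$ is convex and $\varphi_{k+1}\le\varphi_k$, we have $s_j(x^{k+1})\le s_j(x^k)-t\nabla g_j^Td$. Terms of $\Psi$ with $s_j(x^k)>\tau_i$ vanish at $x^k$ and cannot decrease. Therefore

$$\Psi(x^{k+1})-\Psi(x^k)\ge t\sum_{j\in L}\omega_j\nabla g_j^Td,\qquad \omega_j=\sum_{i\le I:\ s_j(x^k)\le\tau_i}W^i .$$

Let $\delta_k=\tau_l$. Then $\omega_j\ge W^l$ on $J$, and $\omega_j\le2W^{l-1}$ outside $J$. As $\nabla g_j^TBw=w_j\ge0$ on $J$,

$$\sum_{j\in L}\omega_j\nabla g_j^TBw\ge W^l\|w\|_1-2W^{l-1}C_1\|w\|\ge\tfrac12\|w\|.$$

The weights are bounded and $\|d-Bw\|\le C\sqrt\alpha$, so (3.3) follows.

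**Case 2** The second alternative of (H2) holds. Take $\Psi=\sum_j\max\{0,\tau_0-s_j\}$. Now $s_j(x^{k+1})\le s_j(x^k)-t\nabla g_j^Td+\frac K2t^2\|d\|^2$. Also

$$\|d\|^2\le2\|B\|^2\|w\|^2+C\alpha\le2\tau_0\|B\|^2\|w\|_1+C\alpha .$$

Hence $\Psi$ increases by at least $t\big[(1-K^2\tau_0\|B\|^2)\|w\|_1-C\sqrt\alpha\big]$, which gives (3.3).

In both cases, summing (3.3) bounds $\sum_{\mathcal K}t_k\|w^k\|$ by the right side of (3.2). By Lemma 3.1,

$$\alpha\le Ct\max\{\alpha,\|d\|^2\}\le Ct(\sqrt\alpha+\|d\|),\qquad \|d\|\le C(\|w\|+\sqrt\alpha).$$

Thus $\alpha+t\|d\|\le Ct(\|w\|+\sqrt\alpha)$, and the proof is complete.

For a convex program with nonempty solution set $X^*$ and optimal value $f^*$, define

$$E(x)=\max\{f(x)-f^*,\varphi(x)\}.\tag{3.4}$$

We call $x$ $\epsilon$-optimal if $E(x)\le\epsilon$. We use the growth condition

$$\operatorname{dist}(x^k,X^*)\le K\,E(x^k)^\gamma\quad\text{for all }k,\tag{3.5}$$

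where $0\le\gamma\le\frac12$. For $\gamma=0$ it says that the distances are bounded, and $\gamma=\frac12$ is quadratic growth.

**Theorem 3.1** *Assume (H1), and let $0<\epsilon\le1$.*

(1) *An $\epsilon$-K-T point is reached within $C\epsilon^{-4}$ iterations.*

(2) *Under (H2), one is reached within $C\epsilon^{-3}$ iterations.*

(3) *If $f$ and all $g_j$ are convex and (3.5) holds, at most $C\epsilon^{2\gamma-2}$ iterates are not $\epsilon$-optimal.*

**Proof** Suppose the first $\ell$ iterates are not $\epsilon$-K-T points. Then $\alpha_k\ge c\epsilon^2$ for $k<\ell$, and (3.1) gives $\ell\epsilon^4\le C$. This proves (1). Moreover

$$\sum_{k<\ell}t_k\sqrt{\alpha_k}\le C\epsilon^{-1}\sum_kt_k\alpha_k\le C\epsilon^{-1}.$$

Under (H2), Lemma 3.2 therefore gives $\ell\epsilon^2\le C\epsilon^{-1}$, which proves (2).

For (3), write $E_k=E(x^k)$. Apply Lemma 2.2 (3) with $\bar x$ the nearest solution, and use $r\varphi\le\alpha$. This gives $E_k\le C\sqrt{\alpha_k}E_k^\gamma+C\alpha_k$. Since $\alpha_k\le C$, we obtain

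$$E_k\le C,\qquad\alpha_k\ge cE_k^{2-2\gamma}.\tag{3.6}$$

By (3.1) and Lemma 3.2, $\sum_{k<k_0}\alpha_k\le C$. So at most $C\epsilon^{2\gamma-2}$ indices $k<k_0$ have $E_k>\epsilon$.

For $k\ge k_0$ the sequence $E_k=f(x^k)-f^*$ is nonincreasing. Given $\eta>0$, the indices $k\ge k_0$ with $\eta<E_k\le2\eta$ are therefore consecutive, and over them $\sum t_k\alpha_k\le C\eta$. If there are any, (3.6) gives $\sum t_k\sqrt{\alpha_k}\le C\eta^\gamma\le C$. By Lemma 3.2 and (3.6), their number is at most $C\eta^{2\gamma-2}$. Summing over $\eta=\epsilon,2\epsilon,4\epsilon,\dots$ completes the proof.

**Theorem 3.2** *Assume (H1). Let $f$ be strongly convex, let all $g_j$ be affine, and let $x^*$ solve (NP). Suppose that no number $-g_j(x^*)$ equals one of the tolerances $\tau_i$; this excludes only countably many $\tau_0$. Then*

$$\|x^k-x^*\|\le C\exp(-c\sqrt k),$$

*where $c$ and $C$ depend on the problem and the run.*

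**Proof** We may assume that the run is infinite. The constraints are affine, so K-T multipliers exist at $x^*$. They give $-\nabla f(x^*)^T(x-x^*)\le C\varphi(x)$ on $R_1$. Strong convexity then yields $\|x-x^*\|^2\le CE(x)$ on $R_1$. By (3.6) with $\gamma=\frac12$,

$$\|x^k-x^*\|^2\le CE_k\le C\alpha_k .$$

Hence $x^k\to x^*$ by (3.1). From now on $k$ is large.

By hypothesis, $J(x^k,\tau_i)=J(x^*,\tau_i)$ for all $\tau_i\ge\underline\delta$. The determinants depend only on $J$, so the set of these tolerances that pass Step 1 is fixed. The value $\delta_k$ is either kept or reset to the largest member of this set. Thus $\delta_k$, $J$, $N$ and $B$ are eventually constant.

Put $V_k=\varphi_k$ if $k_0=\infty$, and $V_k=f(x^k)-f^*$ otherwise. By Lemma 3.1,

$$0\le V_k\le C\alpha_k\le Ct_k,\qquad V_k-V_{k+1}\ge ct_k\alpha_k\ge c\alpha_k^2 .\tag{3.7}$$

In particular $\|x^k-x^*\|^4\le CV_k$, so it suffices to estimate $V_k$. Let $J^0=\{j\in J\mid g_j(x^*)<0\}$. Call a step *slow* if $u_j\ge0$ for some $j\in J^0$, and *fast* otherwise.

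**Case 1** Step $k$ is fast. Then $w_j=0$ on $J^0$, and $w_j\le s_j\le C\|x^k-x^*\|\le C\sqrt{\alpha_k}$ on $J\setminus J^0$. Hence $\|d^k\|\le C\sqrt{\alpha_k}$ and $t_k\ge c$. By (3.7), $V_{k+1}\le(1-c)V_k$.

**Case 2** Steps $k,\dots,k'-1$ are all slow. Put $T=t_k+\dots+t_{k'-1}$ and $D=x^{k'}-x^k$. We claim that

$$T\le Ct_k.\tag{3.8}$$

In step $i$ some $j\in J^0$ has $v_j\ge c$, and every $j\in J$ has $v_j-\rho\ge-C\sqrt{\alpha_i}$. So the affine function $\sum_{J^0}g_j$ increases by at least $ct_i$. This gives $T\le C\|D\|$, and in particular $T$ is small. For $k\le i<k'$ we have $\alpha_i\le Ct_i\le CT$. Consequently the slacks in $J$ can grow only a little:

$$-g_j(x^i)\le-g_j(x^k)+CT^{3/2}\qquad(j\in J).\tag{3.9}$$

Since $N$ is constant,

$$-\nabla f(x^k)^Td^i=(p^k)^Tp^i+\sum_{j\in J}u_j^k(v^i_j-\rho_i).$$

The first term, and each term with $u_j^k<0$, is at most $C\sqrt{\alpha_k\alpha_i}$. If $u_j^k\ge0$, then (2.2) and (3.9) give

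$$u_j^k(v_j^i-\rho_i)\le u_j^k\big(\varphi_i-g_j(x^i)\big)\le u_j^k\big(\varphi_k+w_j^k+CT^{3/2}\big)\le C(\alpha_k+T^{3/2}).$$

Multiplying by $t_i$, summing and using $\alpha_k\le Ct_k$, we get

$$-\nabla f(x^k)^TD\le CT\big(t_k+\sqrt{t_kT}+T^{3/2}\big).$$

By Lemma 3.1 (2), $\varphi_i\le\sqrt{\varphi_i\varphi_k}\le Ct_it_k$. Hence $f(x^{k'})-f(x^k)\le r\sum_i\varphi_i\le CTt_k$. Strong convexity now gives

$$T^2\le C\|D\|^2\le C\big[f(x^{k'})-f(x^k)-\nabla f(x^k)^TD\big]\le CT\big(t_k+\sqrt{t_kT}+T^{3/2}\big).$$

As $T$ is small, (3.8) follows.

Apply (3.8) to every tail of the run. The remaining sum of stepsizes shrinks by a factor $1-c$ at each step, so $t_{k'-1}\le C(1-c)^{k'-k}$. By (3.7), $V_{k'}\le C(1-c)^{k'-k}$.

Finally, any $\ell$ consecutive steps contain either $\sqrt\ell$ fast steps or a run of at least $\sqrt\ell-2$ slow steps. Since $V_k$ is nonincreasing, both cases leave $V\le C\exp(-c\sqrt\ell)$. The proof is complete.

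## 4. Examples and Lower Bounds

The parameters of the algorithm are arbitrary in this section, and $c,C$ depend only on them unless stated otherwise. Let $\bar\delta$ be the largest $\tau_i$ not exceeding 1. Fix $a\in(0,\bar\delta/6]$ such that neither $2a$ nor $5a$ is one of the $\tau_i$. For $x=(y,z_1,z_2)$ put $\xi=z_1-z_2$ and $\sigma=z_1+z_2$, and consider

$$f=\tfrac14\xi^2+h(y,\sigma),\qquad g_1=z_1-2a,\qquad g_2=z_2-5a,\qquad M=\emptyset.\tag{4.1}$$

Each constraint may be placed in either $L_1$ or $L_2$. The starting points will be feasible, so $\varphi_k=0$ throughout.

While $|z_1|,|z_2|\le a$, we have $s_1\in[a,3a]$, $s_2\in[4a,6a]$, $\delta_k=\bar\delta$ and $J=\{1,2\}$. Identify the projected gradient with its entry $p=h_y$, and put

$$q=h_\sigma,\qquad q^\pm=\max\{\pm q,0\},\qquad m=p^2+q^-.$$

Then

$$u_1=-\xi/2-q,\qquad u_2=\xi/2-q,\qquad d=(-p,\ v_1-\rho,\ v_2-\rho).$$

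A step is *slow* if $u_1\ge0$ or $u_2\ge0$, that is, if $q\le|\xi|/2$. Otherwise it is *fast*. We write $\Delta$ for an increment and a subscript $+$ for a new value. Since $\nabla f^Td\le\theta<0$, the step $t=1$ is accepted whenever

$$f(x+d)-f(x)\le\beta_2\nabla f^Td\quad\text{and}\quad g_j(x+d)\le\nabla f^Td\ \text{ for all }j.\tag{4.2}$$

The pulls always point across the valley $\xi=0$. The next lemma shows that this forces short steps.

**Lemma 4.1** *There are $A\ge1$ and $\kappa\in(0,1)$, depending only on $a$ and $\beta_2$, with the following property. Suppose that $\|\nabla^2h\|\le\kappa$ everywhere, and that at the current iterate*

$$|z_1|,|z_2|\le a,\qquad 0<|p|\le\kappa,\qquad-\kappa\le q\le|p|,\qquad|\xi|\le Am.\tag{4.3}$$

(1) *In a slow step, $t\le Cm$, $\frac a2t\le\Delta\sigma\le2t$, $q\le Ap^2$ and $|\xi_+|\le Am_+$.*

(2) *In a fast step, $q>0$, $t=1$, $\xi_+=0$ and $\Delta\sigma=-2q-2\rho$, with $\rho\le5p^2$.*

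*Part (1) remains true with a fourth variable $\zeta$ in $h$ and a third constraint, provided that at the iterate $h_\zeta=0$, $\nabla g_3=\nabla\zeta$, $s_3\le\bar\delta$, and $g_1,g_2$ have the values and gradients of (4.1).*

**Proof** Put $b=\beta_2a/8$, $A_0=16a^{-2}(2+4/b)$ and $A=6A_0$. We then take $\kappa$ small. By (4.3), $\xi$, $u$ and $\alpha$ tend to zero with $\kappa$. So $\rho\ge\alpha/2$, and every step satisfies $\Delta f\le-\beta_2t\alpha/2$.

(1) The component $d_\xi=v_1-v_2$ equals $s_1-s_2$, $s_1-u_2$ or $u_1-s_2$, where any $u_j$ that appears is negative. Hence $a\le|d_\xi|\le2$. Also $a/2\le d_\sigma\le3/2$. A fourth variable has $u_3=0$, so it leaves $\alpha$ and $\rho$ unchanged and adds a component $|d_\zeta|\le1$. In either setting the arguments of $h$ move by at most $2t$. The first-order Taylor remainder of $h$ is therefore at most $2\kappa t^2$, and $|\Delta m|\le3\kappa t$.

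From $0\ge\Delta f\ge-2t\alpha+(a^2/4-2\kappa)t^2$ we obtain $t\le16a^{-2}\alpha$. Since $q\le|\xi|/2$,

$$a(|\xi|/2-q^+)\le\alpha\le p^2+|u_1|+|u_2|\le|\xi|+2m.\tag{4.4}$$

Thus $t\le16a^{-2}(|\xi|+2m)\le Cm$. If $q>0$, then $m=p^2$, so $q\le|\xi|/2\le Ap^2$.

It remains to bound $\xi_+$. We have $\Delta h\ge-tp^2+t(\frac a2q^+-2q^-)-2\kappa t^2$ and $2\kappa t^2\le\beta_2t\alpha/4$. With (4.4) this gives

$$\tfrac14(\xi_+^2-\xi^2)=\Delta f-\Delta h\le t\big(2m-\tfrac{\beta_2}4\alpha-\tfrac a2q^+\big)\le t(2m-b|\xi|).$$

If $|\xi|\ge4m/b$, then $\xi_+^2\le\xi^2-2bt|\xi|$. Hence

$$|\xi_+|\le|\xi|-bt\le Am-3A\kappa t\le Am_+ .$$

If $|\xi|<4m/b$, then $t\le A_0m$. Hence $|\xi_+|\le|\xi|+2t\le3A_0m$ and $m_+\ge m/2$, so again $|\xi_+|\le Am_+$.

(2) Here $v=u$, $d_\xi=-\xi$ and $d_\sigma=-2q-2\rho$. Moreover $\alpha=p^2+\xi^2/2+2q^2\le5p^2$ and $\nabla f^Td\le-p^2$. Since $|d_\sigma|\le3|p|$,

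$$f(x+d)-f(x)-\nabla f^Td\le\xi^2/4+5\kappa p^2\le(A^2\kappa^2+5\kappa)p^2 .$$

Also $g_j(x+d)\le-a$. So (4.2) holds for small $\kappa$, and the proof is complete.

**Theorem 4.1** *For each choice of the parameters and each small $\epsilon>0$, there are $C^\infty$ problems with feasible starting points as follows. They satisfy (H) and (H1), with $K$ and $\underline\delta$ independent of $\epsilon$, for every splitting of $L$.*

(1) *A problem with four variables and three constraints, for which none of the first $c\epsilon^{-4}$ iterates is an $\epsilon$-K-T point.*

(2) *A problem with three variables and two linear constraints, for which none of the first $c\epsilon^{-3}$ iterates is an $\epsilon$-K-T point.*

(3) *For each $\gamma\in[0,\frac12]$, a convex quadratic program satisfying (3.5), for which none of the first $c\epsilon^{2\gamma-2}$ iterates is $\epsilon$-optimal.*

**Proof** In all the examples, every subset of $\{\nabla g_1,\nabla g_2\}$ has Gram determinant at least 1 everywhere. The third constraint, when present, is bounded above by a negative constant. All Hessians and constraint gradients are uniformly bounded, as are $f$ and $\nabla f$ on the initial level set. So (H) and (H1) hold along the whole run. We take the three parts in reverse order.

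**Part (3)** In (4.1) let $h=\nu y^2/2$ with $\nu=\kappa\epsilon^{1-2\gamma}$. Start at $(y_0,0,0)$, where $y_0>0$ and $\nu y_0^2/2=5\epsilon$. Then $f^*=0$, and at feasible points with $f\le5\epsilon$,

$$\operatorname{dist}(x,X^*)\le|\xi|+|y|\le2\sqrt f+\sqrt{2f/\nu}\le Cf^\gamma .$$

This is (3.5).

Since $q=0$, the steps are slow, and $m=p^2\le10\kappa\epsilon^{2-2\gamma}$. While $\sum_{i<k}t_i\le a/2$, Lemma 4.1 gives inductively $0\le\sigma\le a$ and $|\xi|\le Am\le a$. So (4.3) persists, and $t_k\le C\epsilon^{2-2\gamma}$. During these iterations $y\ge y_0(1-\sum t_i)\ge y_0/2$, whence $f\ge5\epsilon/4$. There are at least $c\epsilon^{2\gamma-2}$ of them.

**Part (2)** In (4.1) let

$$h=-\epsilon\cos\eta-\sin(\epsilon y),\qquad\eta=\sigma-a\sin y,\qquad x^0=0.$$

Then $\|\nabla^2h\|\le C\epsilon$, $q=\epsilon\sin\eta$ and $p=-\epsilon(\cos\epsilon y+a\sin\eta\cos y)$. We show by induction that, as long as $y\le1/(2\epsilon)$,

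$$y\ge0,\qquad\eta\ge-2\epsilon,\qquad\sigma\le3a/2,\qquad|\xi|\le Am.\tag{4.5}$$

These inequalities imply $|\sigma|\le3a/2$, $|\eta|<1/2$, $\epsilon/2<-p<2\epsilon$, $|q|\le\epsilon/2$ and $m\le6\epsilon^2$. So (4.3) holds, and $0<\Delta y<2\epsilon$.

In a slow step, $q\le Ap^2$ gives $\eta\le C\epsilon$, and hence $\sigma\le a+C\epsilon$. Also $\Delta\sigma\le C\epsilon^2$ and $\Delta\eta\ge at/2-2a\epsilon t\ge0$. In a fast step, $\eta>0$, $\sigma$ decreases, and $\Delta\eta\ge-2q-2\rho-2a\epsilon\ge-2\epsilon$. Thus (4.5) persists.

The constraints do not involve $y$, and $|p|>\epsilon/2$. So none of these iterates is an $\epsilon/2$-K-T point. We may assume that $y$ eventually exceeds $1/(2\epsilon)$.

Consider an interval $(2l-1)\pi\le y\le2l\pi$ within $[0,1/(2\epsilon)]$. It contains at least $\pi/(2\epsilon)-1$ iterates, and $\eta\ge\sigma$ on it. Suppose all these iterates had $\sigma\ge a/2$. Then all their steps would be fast, and each would lower $\sigma$ by at least $2\epsilon\sin(a/2)\ge0.9a\epsilon$. The total drop would exceed $a$, which is impossible within $[a/2,3a/2]$. So some iterate in the interval has $\sigma<a/2$.

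A later iterate has $y$ within $2\epsilon$ of $2l\pi+\pi/2$. If this lies in the range considered, then $\sigma\ge a\sin y-2\epsilon\ge3a/4$ there. Only slow steps raise $\sigma$, each by at most $C\epsilon^2$. Every complete period of $y$ therefore takes at least $c\epsilon^{-2}$ steps, and there are at least $c\epsilon^{-1}$ periods. Replacing $\epsilon$ by $2\epsilon$ proves (2).

**Part (1)** We add a nonconvex constraint that restores the slacks in a single step. Put $\ell=a/80$. Choose $C^\infty$ functions $G<0$ and $\psi$ such that

$$G(\zeta+a)=G(\zeta),\qquad\psi(\zeta+a)=\psi(\zeta)+\ell,$$

with $G(\zeta)=\zeta-a$ and $\psi(\zeta)=0$ for $|\zeta|\le a/4$. Let $\chi(s)=\exp(-1/s)$ for $s>0$, and $\chi(s)=0$ otherwise. Define

$$f=\tfrac14\xi^2+\epsilon\chi(\sigma-2\psi(\zeta))-\sin(\epsilon y),$$

$$g_1=z_1-\psi(\zeta)-2a,\qquad g_2=z_2-\psi(\zeta)-5a,\qquad g_3=G(\zeta).$$

The problem is invariant under $(z_1,z_2,\zeta)\mapsto(z_1+\ell,z_2+\ell,\zeta+a)$, and we work modulo this translation. Call a point *initial* if

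$$\xi=0,\qquad-3\ell\le\sigma\le-\ell,\qquad|\zeta|\le a/8.$$

Start at an initial point with $y=0$, and follow the run while $y\le1/(2\epsilon)$. Then $\epsilon/2<-p\le\epsilon$, so no $\epsilon/2$-K-T point occurs. Also $q\ge0$, so $m\le\epsilon^2$.

The first step from an initial point is slow. Throughout the ensuing run of slow steps we claim that

$$|\zeta|\le a/4,\qquad-3\ell\le\sigma\le\ell,\qquad q\le C\epsilon^2,\qquad|\xi|\le Am .$$

Indeed, these conditions allow Lemma 4.1 (1) to be applied. It gives $\epsilon\chi'(\sigma)=q\le A\epsilon^2$, so $\sigma<\ell/2$ for small $\epsilon$. It also gives $t\le C\epsilon^2$, so $\sigma_+\le\ell$ and $q_+\le A\epsilon^2+C\epsilon^3$. The total rise of $\sigma$ is at most $4\ell$, whence $\sum t\le8\ell/a=1/10$. Each step has $0\le\Delta\zeta=t(a-\zeta-\rho)\le5at/4$, so $\zeta$ rises by at most $a/8$ in all. The claim follows by induction.

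Steps are slow while $\sigma\le0$, so the run has at least $c\epsilon^{-2}$ steps. We may assume that it ends. At the next iterate $\sigma>0$, $u_3=0$, the multipliers $u_1,u_2$ are negative, and $u_1,u_2,\rho=O(\epsilon^2)$. The point $x+d$ has $\xi=0$, $\zeta=a-\rho$, and $\sigma$ lowered by $O(\epsilon^2)$. After translation it has $\zeta=-\rho$ and $-3\ell\le\sigma\le-\ell$, so it is initial. The first two terms of $f$ vanish there. Hence

$$f(x+d)-f(x)\le-p^2+O(\epsilon^4),\qquad\nabla f^Td=-p^2+O(\epsilon^4),\qquad g_j(x+d)\le-a/2 .$$

By (4.2) the unit step is accepted, and a new cycle begins.

Each cycle raises $y$ by at most $1.1\epsilon$. So there are at least $c\epsilon^{-2}$ cycles, each of at least $c\epsilon^{-2}$ steps. Replacing $\epsilon$ by $2\epsilon$ completes the proof.

**Theorem 4.2** *For each choice of the parameters there is a strongly convex quadratic program of the form (4.1) whose solution $x^*$ is strictly feasible and which has the following property. For every $x^0$ in a nonempty open set with $x^*$ in its closure,*

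$$c\exp(-C\sqrt k)\le\|x^k-x^*\|\le C\exp(-c\sqrt k),$$

*with constants depending also on the run.*

**Proof** Let $h=\frac\mu2(\eta^2+y^2)$ with $\eta=\sigma+y$. Then $x^*=0$, $q=\mu\eta$ and $p=\mu(y+\eta)$. The upper bound follows from Theorem 3.2 and the choice of $a$.

For the lower bound, choose $\mu$ small and then $y_*\le\mu/6$ small. Define

$$U=\{x\mid 0<y\le y_*,\ -y/2\le\eta\le3y^2,\ |\xi|\le Am\}.$$

Its interior is nonempty and has 0 in its closure. On $U$ we have $\mu y/2\le p\le2\mu y$, condition (4.3) holds, and $0.9y\le y_+<y$. We check that $U$ is invariant.

**Case 1** The step is slow. Lemma 4.1 and $m\le4\mu^2y^2+\mu\eta^-$, where $\eta^-=\max\{-\eta,0\}$, give

$$\eta\le y^2,\qquad tp\le at/4\le\Delta\eta\le2t\le\eta^-/2+y^2.\tag{4.6}$$

Thus $\eta+y/2$ does not decrease, and $\eta_+\le2y^2\le3y_+^2$. So $x_+\in U$.

**Case 2** The step is fast. Then $0<\eta\le3y^2$, $t=1$, $\xi_+=0$ and $p\ge\mu y$. Therefore

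$$y_+\le(1-\mu)y,\qquad\eta_+=\eta-2q-2\rho-p\in[-3\mu y,-\mu y/2].\tag{4.7}$$

Again $x_+\in U$.

Consider a fast step taken at height $y$. The steps after it are slow as long as $\eta\le0$. By (4.6) and (4.7), after $i$ such steps

$$\eta\le-2^{-i-1}\mu y+2y^2 .$$

So at least $\log_2(\mu/(4y))$ slow steps follow. At the $j$-th fast step $y\le(1-\mu)^{j-1}y_*$, so this number is at least $c(j-1)$. Hence the number $j_k$ of fast steps among the first $k$ steps is at most $C\sqrt k+2$.

In a run of slow steps starting at height $y$, the total rise of $\eta$ is at most $y/2+3y^2\le y$. By (4.6), $\sum t\le4y/a$, so the height falls by at most $8\mu y^2/a\le y/2$. A fast step also loses less than half of the height. Therefore $y_k\ge4^{-j_k-1}y_0\ge c\exp(-C\sqrt k)$. The proof is complete.

**Remark 1** The jump alone causes these losses. Replace $v_j$ by $\min\{u_j,v_j\}$ for $j\in J$, and now put $w_j=0$ when the minimum is $u_j$, and $w_j=v_j$ otherwise. Then (2.3), Lemma 2.2, Lemma 3.1 and (3.6) remain valid, with the same proofs. In addition $\|w\|^2\le u^Tw\le\alpha$, so $\|d\|\le C\sqrt\alpha$ and $t_k\ge c$. Hence $\sum\alpha_k\le C$. For $k<k_0-1$, $\varphi_k$ decreases geometrically and $\alpha_k\le C\varphi_k$. For $k\ge k_0$ in the convex case, $E_{k+1}\le E_k-cE_k^{2-2\gamma}$. These estimates give the familiar orders in the last column of the table.

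**Remark 2** The two other stepsize rules of [1] allow errors that tend to zero arbitrarily slowly, and are not treated here. We do not know whether Theorem 3.2 extends to curved constraints or to the excluded tolerances.
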